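# LOGIC SEPARATION WITH CHOSEN LEARNING SETS – A JUNTA THEOREM AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Logic separation assigns a binary object to one of two classes when only that class covers it by its reduced disjunctive normal form. Otherwise it abstains. We ask how small the learning set can be when it is chosen freely. For fixed $\varepsilon>0$, the decisions made from a learning set of Vapnik–Chervonenkis dimension $d\ge2$ agree, outside an $\varepsilon$-fraction of the cube, with a function of $O(d\log d)$ attributes. This order is optimal. For balanced classes invariant under a transitive group of permutations of the $n$ attributes, exact recovery requires at least $2^{(1-o(1))n\log\log n/\log n}$ learning points. For infinitely many $n$, compact monotone classes attain this bound, including the constant in the exponent. For transitive classes, even beating the best constant classifier by a fixed margin, under the uniform distribution, requires $2^{\Omega(n/\log n)}$ points.

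## 1. Introduction

A recognition procedure extends a classification from a learning set to the whole object space. Its strength can be measured by the number of examples it needs when these are chosen as favourably as possible. We study this number for logic separation, introduced in [2] and developed in [3] and [1].

The framework is as follows. Objects are vertices of $E^n=\{0,1\}^n$ with the uniform measure, and logarithms are binary. The interval $[\alpha,\beta]$ consists of all $\gamma$ with $\beta\oplus\gamma\le\beta\oplus\alpha$. A *learning set* is a nonempty set $S\subseteq E^n$ of $m$ points, each labelled 0 or 1. Class $c$ *reaches* $\alpha$ if there is $\beta\in S$ with label $c$ such that $[\alpha,\beta]$ contains no learning point with the other label. Equivalently, the reduced disjunctive normal form of class $c$ covers $\alpha$. Let $D_c$ be the set of vertices reached by class $c$ alone. Logic separation decides $c$ on $D_c$ and abstains outside $D_0\cup D_1$. Its *accuracy* for a target $f_0:E^n\to\{0,1\}$ is $\Pr[\alpha\in D_{f_0(\alpha)}]$. Accuracy 1 is called *exact recovery*.

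A target is *compact* if only $o(2^n)$ vertices have a neighbour in the other class. It is *balanced* if each class has measure at least $1/3$, and *transitive* if it is invariant under a transitive group of permutations of the coordinates. A *$J$-junta* is a function depending only on the coordinates in $J\subseteq[n]$.

Aslanyan and Ryazanov [1] give two upper estimates for compact targets. A chosen learning set of size $o(2^n)$ suffices for exact recovery. For classes close to two opposite Hamming balls, $n2^{n-\varepsilon(n)\sqrt n}$ random points, with $\varepsilon(n)\to0$, give accuracy tending to 1. The later paper [4] studies the underlying normal forms for random functions.

The closest structural result we know is due to Boros, Crama, Hammer, Ibaraki, Kogan and Makino [5]. They show that decision trees and nearest neighbour rules built on a learning set are "justifiable", which in our terms implies that they respect the decisions on $D_0$ and $D_1$. These decisions are therefore given by a tree with at most $m$ leaves, whose mean depth is at most $\log m$. Together with the inequality of O'Donnell, Saks, Schramm and Servedio [6], this gives $m\ge2^{\Omega(\sqrt n)}$ for exact recovery of a balanced transitive target, and $m\ge2^{\Omega(n^{2/3})}$ if the target is also monotone. Approximating a tree with $m$ leaves can require $\Omega(m)$ attributes, as the addressing function shows, and Friedgut's junta theorem [7] gives only $m^{O(1/\varepsilon)}$ here. Smallest learning sets have also been studied for similarity rules [8, 9, 10], where the situation is different. For odd $n$, two prototypes represent majority under the nearest neighbour rule [8].

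We show that logic separation is much more restricted than a decision tree. For fixed error, it uses only $O(\log m\log\log m)$ attributes, whatever the labels and however often it abstains (Proposition 3). We then bound $m$ in terms of the individual influences of the attributes (Proposition 5). For exact recovery of balanced transitive targets, this raises the exponents $\sqrt n$ and $n^{2/3}$ to

$$(1-o(1))\frac{n\log\log n}{\log n}.$$

For infinitely many $n$, a compact target attains this value (Proposition 7). So among such targets, the estimate $o(2^n)$ of [1] can be improved this far and no further. Finally, for the balanced ball-like classes of [1], choosing the learning set raises the saving $\varepsilon(n)\sqrt n$ in the exponent to any $o(n)$, but not to $\Omega(n)$ (Proposition 8).

Each proposition is stated after the argument that proves it.

## 2. Attributes Used by Logic Separation

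Write $\alpha_A$ for the restriction of $\alpha$ to $A\subseteq[n]$, and $\alpha^j$ for $\alpha$ with coordinate $j$ changed. For $X\subseteq E^n$ put $X_A=\{\alpha_A:\alpha\in X\}$. The set $X$ *shatters* $A$ if $X_A=\{0,1\}^A$. The *dimension* $d$ of $S$ is the largest size of a set shattered by $S$. Thus $d\le\log m$, and $d\ge1$ unless $S$ is a single point.

Call $\beta\in S$ *visible* from $\alpha$ if $[\alpha,\beta]\cap S=\{\beta\}$. These are the potential nearest neighbours of [11]. Every interval $[\alpha,\beta]$ with $\beta\in S$ contains a visible point, namely any of its learning points closest to $\alpha$. Hence class $c$ reaches $\alpha$ exactly when some point visible from $\alpha$ has label $c$.

Let $R$ be an ordered set of coordinates. Start with all the points of $S$ and go through $R$ in order. If the remaining points take both values in the current coordinate $j$, *test* $j$: keep only the points that agree there with $\alpha$. Otherwise do nothing. Denote the final nonempty set by $S(R,\alpha)$. Let $L(R,\alpha)$ be the set of *live* coordinates, those on which $S(R,\alpha)$ is not constant. It is an analogue of the region of uncertainty in active learning [12]. It is disjoint from $R$ and depends only on $\alpha_R$.

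The *cell* of $\alpha$ consists of the vertices that agree with $\alpha$ on all tested and all live coordinates. The cells for a given $R$ partition $E^n$.

Take a point $\beta\in S(R,\alpha)$ closest to $\alpha$. Any $\gamma\in S\cap[\alpha,\beta]$ agrees with $\alpha$ wherever $\beta$ does. It therefore passes all the tests, and by minimality it equals $\beta$. So $\beta$ is visible from $\alpha$. The points of $S(R,\alpha)$ differ only in live coordinates, so the same $\beta$ is closest, and hence visible, for every vertex of the cell. For $R=[n]$ no coordinate stays live, and different cells leave different single points. We obtain the following statement, which is essentially the connection with decision trees found in [5].

**Proposition 1.** *A vertex belongs to $D_c$ if and only if all points visible from it have label $c$. For every ordered set $R$, no cell meets both $D_0$ and $D_1$. For $R=[n]$, the cells are the leaves of a decision tree with at most $m$ leaves.*

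We shall use many sets $R$ at once. The first task is to estimate the number of live coordinates when $R$ is random. Assume $d\ge1$.

Give the coordinates independent exponential arrival times of mean 1. Let $R(t)$ be the set of those that have arrived by time $t$, in order of arrival. Choose $\alpha$ uniformly and independently, and put $\lambda(t)=\mathbf E|L(R(t),\alpha)|$. This function is nonincreasing, and $\lambda(t)\le ne^{-t}$. Each live coordinate has yet to arrive, arrives at rate 1, and is tested if it is still live on arrival. The mean number of tests during $(t,2t]$ is therefore

$$\int_t^{2t}\lambda(u)\,du\ \ge\ t\lambda(2t).$$

Now condition on all arrival times and on $\alpha_{R(t)}$, and put $W=L(R(t),\alpha)\cap R(2t)$. The tests during $(t,2t]$ form a decision tree on the uniform bits $\alpha_W$. At each leaf the remaining points have a common restriction to $W$, and different leaves give different restrictions. The mean depth of the tree equals the entropy of its leaf, so it is at most $\log|S_W|$. By Sauer's lemma [13],

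$$|S_W|\le\sum_{i\le d}\binom{|W|}{i}\le\binom{|W|+d}{d}\le\bigl(e(1+|W|/d)\bigr)^d.$$

Also $\mathbf E|W|=(1-e^{-t})\lambda(t)\le t\lambda(t)$. Concavity of the logarithm gives

$$t\lambda(2t)\le d\log\bigl(e(1+t\lambda(t)/d)\bigr).$$

The finite number $K=\sup_{t>0}t\lambda(t)/d$ thus satisfies $K/2\le\log(e(1+K))$, which forces $K<10$. Hence $\lambda(t)\le10d/t$.

Distribute the coordinates independently and uniformly among $N\ge2$ parts, and order each part at random. Each part has the distribution of $R(t)$ with $1-e^{-t}=1/N$, and then $t\ge1/N$. Each part therefore leaves at most $10dN$ live coordinates on average. Fixing a partition that is no worse than the average, we get:

**Proposition 2.** *If $S$ has dimension $d\ge1$, then for every integer $N\ge2$ there is a partition of $[n]$ into ordered, possibly empty, sets $R_1,\dots,R_N$ such that*

$$\sum_{i=1}^N\mathbf E_\alpha|L(R_i,\alpha)|\le10dN^2 .$$

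We now construct the junta. Fix an integer $k\ge2$ and $0<\varepsilon\le1/2$. Let $s$ be the least positive integer with $960k^4ds\,2^{-s}\le\varepsilon/2$, so that $s=O(\log(kd/\varepsilon))$. Take the partition of Proposition 2 with $N=4k^2s$.

*The set of attributes.* Put

$$q_j=\sum_{i=1}^N\Pr[j\in L(R_i,\alpha)],\qquad J=\{j:q_j>s/6\}.$$

Then $|J|\le60dN^2/s=960k^4ds$.

Call $\alpha$ *exceptional* if some $j\notin J$ belongs to at least $s$ of the sets $L(R_i,\alpha)$. For fixed $j$, the $N$ events $j\in L(R_i,\alpha)$ are independent, because the sets $R_i$ are disjoint. Using $s!\ge(s/e)^s$, the measure of the exceptional vertices is at most

$$\sum_{j\notin J}\frac{q_j^s}{s!}\le\sum_j\frac{6q_j}{s}\left(\frac e6\right)^s\le960k^4ds\,2^{-s}\le\frac\varepsilon2. \tag{1}$$

Fix values of the coordinates in $J$, and let $Z$ be the resulting subcube. Let $Y_c$ be the set of nonexceptional vertices of $D_c\cap Z$, and put $a_c=|Y_c|/|Z|$. We claim that

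$$a_0^{1/k}+a_1^{1/k}\le1. \tag{2}$$

To prove this we may assume that both $Y_0$ and $Y_1$ are nonempty.

*Partitions of $Z$.* Divide the indices $1,\dots,N$ into $2k$ groups of size $2ks$. For a group $G$ put $A_G=\bigl(\bigcup_{i\in G}R_i\bigr)\setminus J$. For $\alpha\in Z$ and $i\in G$, the value $w=\alpha_{A_G}$ determines the set

$$L_i(w)=L(R_i,\alpha)\setminus(J\cup A_G).$$

Split $Z$ first according to $w$, and then according to $\alpha_{L_i(w)}$. Call the resulting sets *$i$-pieces*. Each lies inside a cell for $R_i$. Let $b_{c,i}$ be the measure, relative to $Z$, of the union of the $i$-pieces that meet $Y_c$. By Proposition 1,

$$b_{0,i}+b_{1,i}\le1. \tag{3}$$

*The entropy estimate.* For a random binary vector $\xi$, let $\Delta(\xi)$ be its length minus its entropy. This is its relative entropy with respect to the uniform distribution. We use Shearer's inequality [14] in the following form, as in the treatment of read-$k$ families in [15]: if every coordinate belongs to at most $s$ of the sets $B_i$, then $\sum_i\Delta(\xi_{B_i})\le s\Delta(\xi)$.

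Let $\xi$ be a uniform point of $Y_c$, with the coordinates in $J$ omitted. Then $\Delta(\xi)=\log(1/a_c)$. The sets $A_G$ are disjoint, so

$$\sum_G\Delta(\xi_{A_G})\le\Delta(\xi). \tag{4}$$

Fix $G$ and a value $w$ that $\xi_{A_G}$ takes with positive probability. Some nonexceptional vertex of $Z$ has this value. Hence every coordinate belongs to fewer than $s$ of the sets $L_i(w)$, $i\in G$. Apply Shearer's inequality to the coordinates of $\xi$ outside $A_G$, conditionally on $\xi_{A_G}=w$, and average over $w$. This gives

$$\sum_{i\in G}\mathbf E_w\,\Delta(\xi_{L_i(w)}\mid w)\le s\bigl(\Delta(\xi)-\Delta(\xi_{A_G})\bigr)\le s\Delta(\xi). \tag{5}$$

Let $\kappa_i$ be the relative entropy of the $i$-piece of $\xi$ with respect to the $i$-piece of a uniform point of $Z$. For $i\in G$, the chain rule gives

$$\kappa_i=\Delta(\xi_{A_G})+\mathbf E_w\,\Delta(\xi_{L_i(w)}\mid w).$$

By (4) and (5),

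$$\frac1N\sum_i\kappa_i\le\frac{\Delta(\xi)}{2k}+\frac{2ks\,\Delta(\xi)}{N}=\frac{\Delta(\xi)}k .$$

A distribution supported on a set of reference measure $b$ has relative entropy at least $\log(1/b)$. Hence $b_{c,i}\ge2^{-\kappa_i}$. By convexity, the mean of $b_{c,i}$ over $i$ is at least $2^{-\Delta(\xi)/k}=a_c^{1/k}$. Averaging (3) now proves (2).

*The junta.* Raising (2) to the power $k$ and expanding gives

$$(2^k-2)\min(a_0,a_1)\le1-a_0-a_1.$$

On each subcube $Z$, let $g$ take a value $c$ for which $a_c$ is largest. Let $\delta$ be the measure of the vertices on which logic separation abstains. By (1), the mean of $1-a_0-a_1$ over all $Z$ is at most $\delta+\varepsilon/2$. So $g$ contradicts a decision on a set of measure at most $\varepsilon/2+(\delta+\varepsilon/2)/(2^k-2)$. We have proved the junta theorem.

**Proposition 3.** *Let $S$ have dimension $d\ge1$, let $k\ge2$ be an integer, and let $0<\varepsilon\le1/2$. There is a set $J$ of $O(k^4d\log(kd/\varepsilon))$ coordinates such that, for every labelling of $S$, some $J$-junta $g$ satisfies*

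$$\Pr[\alpha\in D_{1-g(\alpha)}]\le\varepsilon+\frac{\delta}{2^k-2},$$

*where $\delta$ is the probability of abstention. The implied constant is absolute.*

Two choices of $k$ are useful. With $k=2$, any target for which the accuracy is at least $1-\eta$ differs from a junta of $O(d\log(d/\varepsilon))$ attributes on measure at most $3\eta/2+\varepsilon$. With $k=\lceil\log(2+1/\varepsilon)\rceil$, a junta of $O_\varepsilon(d\log 2d)$ attributes contradicts the decisions on measure at most $2\varepsilon$, however large $\delta$ is.

Apply the second choice to a transitive target $f_0$ whose larger class has measure $\mu$. Suppose that the accuracy is at least $\mu+\eta$ with $\eta>0$. Then $S$ is not a single point. Taking $\varepsilon=\eta/4$, we get a $J$-junta $g$ with $\Pr[g=f_0]\ge\mu+\eta/2$.

Put $F=(-1)^{f_0}$ and consider its Fourier coefficients [16]. A random element of the transitive group maps a given nonempty set into $J$ with probability at most $|J|/n$. Invariance and Parseval's identity give

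$$\operatorname{Var}\mathbf E[F\mid\alpha_J]=\sum_{\emptyset\ne T\subseteq J}\hat F(T)^2\le\frac{|J|}n .$$

Consequently

$$\Pr[g=f_0]\le\tfrac12+\tfrac12\,\mathbf E\bigl|\mathbf E[F\mid\alpha_J]\bigr|\le\mu+\tfrac12\sqrt{|J|/n}.$$

So $\eta^2n\le|J|=O_\eta(d\log2d)$. Since $d\le n$, this yields:

**Proposition 4.** *For every $\eta>0$ there is $c>0$ with the following property. If $n\ge2$, the target $f_0$ is transitive, and the accuracy exceeds the measure of its larger class by at least $\eta$, then $m\ge2^d\ge2^{cn/\log n}$.*

## 3. Influences and the Size of the Learning Set

For exact recovery we can do better than the estimate $m\ge2^d$ by counting learning points directly. Let $X^{(j)}$ be the set of vertices $\alpha$ such that one of $\alpha,\alpha^j$ lies in $D_0$ and the other in $D_1$. Denote its measure by $\tau_j$. When $f_0$ is recovered exactly, $\tau_j$ is the *influence* $\Pr[f_0(\alpha)\ne f_0(\alpha^j)]$.

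For $t\ge0$ define $\varphi(t)=\log\rho$, where $\rho\in(1,2]$ is the root of

$$\rho^{t+1}=\rho^t+1. \tag{6}$$

The inverse of $\varphi$ is $y\mapsto-\log(2^y-1)\cdot y^{-1}$ on $(0,1]$. It is a product of two nonnegative decreasing convex functions, so it is decreasing and convex. Hence $\varphi$ is decreasing and convex too. Substituting $\rho=1+c\ln t/t$ with fixed $c>0$ gives $\rho^t(\rho-1)=t^{c-1+o(1)}$. It follows that $\varphi(t)\sim(\log t)/t$ as $t\to\infty$.

*Shattered sets produce edges.* Suppose that $X^{(j)}$ shatters $A\subseteq[n]\setminus\{j\}$. We claim that

$$\text{for every }\beta\in S\text{ there is }\gamma\in S\text{ with }\gamma_A=\beta_A\text{ and }\gamma^j\in S. \tag{7}$$

Choose $\alpha\in X^{(j)}$ with $\alpha_A=\beta_A$. Among the learning points that agree with $\alpha$ on $A$, choose $\gamma$ with the fewest disagreements with $\alpha$ outside coordinate $j$. Consider a learning point in $[\alpha,\gamma]$ or in $[\alpha^j,\gamma]$. Outside $j$ it agrees with $\alpha$ wherever $\gamma$ does, so by minimality it is $\gamma$ or $\gamma^j$. If $\gamma^j\notin S$, then $\gamma$ is visible from both $\alpha$ and $\alpha^j$. This contradicts Proposition 1, and (7) follows.

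*A random set is nearly shattered.* Fix $0<p<1/2$, and let $h$ be the binary entropy function. Let $U$ contain each coordinate independently with probability $p$. For each $j$ with $\tau_j>0$, let $F_j$ be a smallest set whose removal from $U\setminus\{j\}$ leaves a set shattered by $X^{(j)}$. Put $t_j=|F_j|$. We show that

$$\mathbf E\,t_j\le\frac{p\log(1/\tau_j)}{1-h(p)}. \tag{8}$$

Pajor's lemma [17] states that every $X\subseteq E^n$ shatters at least $|X|$ subsets of $[n]$. Let $A$ be uniform among the sets shattered by $X^{(j)}$. Let $\pi_i$ be the conditional probability that $i\in A$, given $A\cap[i-1]$. The chain rule for entropy gives

$$\sum_i\mathbf E\,(1-h(\pi_i))=n-H(A)\le\log(1/\tau_j).$$

Couple $A$ and $U$ one coordinate at a time, in the manner of Marton [18]. Take independent uniform numbers $u_i\in[0,1]$. Put $i$ in $A$ if $u_i\le\pi_i$, and in $U$ if $u_i\le p$. The event $i\in U\setminus A$ has conditional probability at most $p$. It is possible only when $\pi_i<p$, and then $1-h(\pi_i)\ge1-h(p)$. Hence

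$$\Pr[i\in U\setminus A]\le\frac{p\,\mathbf E(1-h(\pi_i))}{1-h(p)}.$$

Subsets of shattered sets are shattered, so $t_j\le|U\setminus A|$. Summing over $i$ gives (8).

*Counting projections.* Fix $U$. For $j\in U$ put $\rho_j=2^{\varphi(t_j)}$ if $\tau_j>0$, and $\rho_j=1$ otherwise. We prove by induction on $|B|$ that

$$|S_B|\ge\prod_{i\in B}\rho_i\qquad\text{for all }B\subseteq U. \tag{9}$$

Denote the product by $P$. If $P=1$, there is nothing to prove. Otherwise choose $j\in B$ with the largest $\rho_j$, and put $A=B\setminus(F_j\cup\{j\})$. This set is shattered by $X^{(j)}$.

As in the usual proof of Sauer's lemma, $|S_B|-|S_{B\setminus\{j\}}|$ is the number of members of $S_{B\setminus\{j\}}$ that have two extensions in $S_B$. By (7), every member of $S_A$ is a restriction of one of them. Using the induction hypothesis, the maximality of $\rho_j$, and (6), we get

$$|S_B|\ge|S_{B\setminus\{j\}}|+|S_A|\ge P\bigl(\rho_j^{-1}+\rho_j^{-1-t_j}\bigr)=P.$$

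This proves (9).

Taking $B=U$ gives $\log m\ge\sum_{j\in U,\ \tau_j>0}\varphi(t_j)$. The number $t_j$ depends only on $U\setminus\{j\}$, so it is independent of the event $j\in U$. Take expectations and apply Jensen's inequality and (8). The result is:

**Proposition 5.** *For every learning set of $m$ points and every $0<p<1/2$,*

$$\log m\ \ge\ p\sum_{j:\ \tau_j>0}\varphi\!\left(\frac{p\log(1/\tau_j)}{1-h(p)}\right).$$

Let $\nu(\ell)$ be the number of coordinates with $\tau_j\ge2^{-\ell}$. For fixed $p$ and $\ell\to\infty$, each of them contributes at least $(1-h(p)-o(1))(\log\ell)/\ell$ to the right side. Since $p$ can be arbitrarily small,

$$\nu(\ell)\le(1+o(1))\frac{\ell}{\log\ell}\,\log m\qquad(\ell\to\infty), \tag{10}$$

where the $o(1)$ depends on $\ell$ alone.

We draw two consequences. First, let $f_0$ be balanced and transitive. By the Poincaré inequality [16], its influences sum to at least $4\Pr[f_0=0]\Pr[f_0=1]\ge8/9$. They are all equal, so each is at least $8/(9n)$. If the accuracy is at least $1-1/(3n)$, then $\tau_j\ge8/(9n)-2/(3n)=2/(9n)$ for every $j$. So (10) applies with $\ell=\log(9n/2)$ and $\nu(\ell)=n$.

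Second, let $f_0$ be any exactly recovered target, and let $m\to\infty$. Put $\ell=\log\log m+2\log\log\log m$ and $J=\{j:\tau_j\ge2^{-\ell}\}$. Then (10) bounds $|J|$, and it also gives

$$\sum_{j\notin J}\tau_j\le\sum_{i\ge0}\nu(\ell+i+1)2^{-\ell-i}=O(\ell\,2^{-\ell}\log m)=o(1).$$

Resampling the coordinates outside $J$ one at a time changes $f_0$ with probability at most this sum. Some fixing of these coordinates therefore gives a $J$-junta that differs from $f_0$ on measure $o(1)$. Thus:

**Proposition 6.** *(a) If a learning set of $m$ points has accuracy at least $1-1/(3n)$ for a balanced transitive target, then, as $n\to\infty$,*

$$\log m\ge(1-o(1))\frac{n\log\log n}{\log n}.$$

*(b) As $m\to\infty$, uniformly in $n$, every target exactly recovered from $m$ points differs on measure $o(1)$ from a junta whose number of attributes is at most*

$$(1+o(1))\frac{\log m\,\log\log m}{\log\log\log m}.$$

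## 4. Smallest Learning Sets for Compact Classes

One learning set, with different labellings, shows that Propositions 3 and 6 are sharp. The targets are variants of the tribes function of Ben-Or and Linial [19].

Divide $n=db$ coordinates into $d$ blocks of length $b$. Let $y_i(\alpha)$ be the conjunction of the coordinates in block $i$. Let $S$ consist of the vertices with at most one zero in each block. Then $m=(b+1)^d$. The dimension of $S$ is $d$, since $S$ shatters exactly the sets with at most one coordinate in each block.

Let $\beta\in S$, and suppose that $y_i(\beta)\ne y_i(\alpha)$ for some $i$. If $y_i(\alpha)=1$, change the zero of $\beta$ in block $i$ to one. If $y_i(\alpha)=0$, copy one zero of $\alpha$ from block $i$ into $\beta$. In both cases we obtain another point of $S\cap[\alpha,\beta]$, so $\beta$ is not visible from $\alpha$. Thus all points visible from $\alpha$ have the same values $y_1,\dots,y_d$ as $\alpha$. By Proposition 1, *every* Boolean function of $y_1,\dots,y_d$ is recovered exactly from its values on $S$.

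First take $d=b2^b$ with $b\to\infty$, and let $f_0=1$ exactly when $\sum_iy_i\ge b$. This function is monotone and transitive. The sum is binomial, with mean $b$ and variance asymptotic to $b$. By the central limit theorem, each class has measure $1/2+o(1)$. Every vertex with a neighbour in the other class has $\sum_iy_i\in\{b-1,b\}$, an event of probability $o(1)$. So $f_0$ is compact. Since $n=b^22^b$ and $\log m=(n/b)\log(b+1)$, we have

$$\log m\sim\frac{n\log\log n}{\log n},\qquad n\sim\frac{\log m\,\log\log m}{\log\log\log m}. \tag{11}$$

Next take $f_0=y_1\oplus\dots\oplus y_d$, with $d$ and $b$ arbitrary. Suppose that $J$ omits a coordinate of block $i$. Then $\mathbf E[(-1)^{y_i}\mid\alpha_J]$ is nonnegative and has mean $1-2^{1-b}$. For a block contained in $J$, this conditional mean has absolute value 1. The blocks are independent. So if $J$ omits coordinates from $v\ge1$ blocks, the best $J$-junta differs from $f_0$ on measure exactly

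$$\tfrac12\bigl(1-(1-2^{1-b})^v\bigr). \tag{12}$$

If $|J|\le(1-\eta)n$, then $v\ge\eta d$. For $d=b2^b$ and fixed $\eta>0$, the value (12) then tends to $1/2$.

Alternatively, given $d\ge1$ and $0<\varepsilon\le1/8$, choose $b=\lfloor\log(d/(4\varepsilon))\rfloor$. If $|J|\le n/2$, then $v\ge d/2$, and (12) is at least $(1-e^{-4\varepsilon})/2>\varepsilon$. Together with (11), these estimates give:

**Proposition 7.** *(a) For $n=b^22^b$, $b\to\infty$, there are compact, monotone, balanced, transitive targets that are exactly recovered from $2^{(1+o(1))n\log\log n/\log n}$ points. The constant in Proposition 6(a) is therefore optimal.*

*(b) The constant in Proposition 6(b) is optimal, even if the junta is allowed any fixed error below $1/2$.*

*(c) For every $d\ge1$ and $0<\varepsilon\le1/8$, some target is exactly recovered from a learning set of dimension $d$, although every junta approximating it with error at most $\varepsilon$ has more than $\frac d2\lfloor\log(d/(4\varepsilon))\rfloor$ attributes. For fixed $k$, the order in Proposition 3 is therefore optimal in both $d$ and $\varepsilon$.*

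Finally, consider the balanced case of the compact classes used in Proposition 5(12) of [1]. Here $f_0$ is 0 on vertices of weight at most $k_0$, is 1 on vertices of weight at least $k_1$, and is arbitrary in between. We assume that $k_0<k_1$ and that both are $n/2+o(\sqrt n)$. Such a target differs from majority on measure $o(1)$. Suppose that $2^{n-r}$ learning points are allowed, where $r\ge0$ is an integer and $r/n\to\theta\in[0,1)$.

By the central limit theorem, the normalized sum of $n-r$ uniform signs and the normalized sum of all $n$ signs converge to Gaussian variables with correlation $\sqrt{1-\theta}$. By rotational symmetry, the probability that the two sums have different signs tends to

$$\frac{\arccos\sqrt{1-\theta}}{\pi}=\frac{\arcsin\sqrt\theta}{\pi}. \tag{13}$$

For the construction, let $S$ be a subcube whose last $r$ coordinates are fixed and contain $\lfloor r/2\rfloor$ ones. Label it by $f_0$. The only point visible from $\alpha$ is its projection to $S$. With probability $1-o(1)$, the label of that point is the majority of the first $n-r$ bits of $\alpha$. The error therefore tends to (13).

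Conversely, take any learning set of at most $2^{n-r}$ points and its decision tree from Proposition 1. Put $r'=\max(0,r-\lceil\log n\rceil)$. The leaves deeper than $n-r'$ have total measure at most $1/n$. Cut the tree at depth $n-r'$, and extend shorter paths to this depth by querying unused coordinates. The new tree can be labelled to respect all decisions of logic separation outside a set of measure $1/n$.

In the new tree, the answers are $n-r'$ independent uniform bits. Given the leaf, the other $r'$ bits are still uniform. The best prediction of majority at a leaf is therefore the majority of the answers, and its error also tends to (13). We conclude:

**Proposition 8.** *For the targets just described, with $r/n\to\theta\in[0,1)$, the greatest accuracy attainable from at most $2^{n-r}$ learning points tends to $1-\pi^{-1}\arcsin\sqrt\theta$. In particular, it tends to 1 exactly when $r=o(n)$.*

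## Conclusion

Up to a small error, the decisions of logic separation depend on few attributes, however the learning set is chosen. Propositions 3, 6 and 7 give the optimal order of their number in terms of the dimension and, for exact recovery, its optimal asymptotics in terms of the number of learning points. Compactness alone does not determine the size needed. Some compact balanced transitive targets are recovered exactly from $2^{(1+o(1))n\log\log n/\log n}$ points, the least possible for such targets, while the balanced ball-like classes require $2^{n-o(n)}$ points for accuracy tending to 1.

Our bounds concern logic separation itself, before any voting procedure is applied to the undecided vertices. One gap remains. For balanced transitive targets and a small fixed positive error, Propositions 4 and 7(a) differ by a factor of order $\log\log n$ in the exponent, and we have not determined which gives the true order.
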